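# The Tractability Threshold of Rényi Regularised Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi regularised reinforcement learning (RL) fits a policy by variational inference with a divergence of order $\alpha$. When the policy sees the state, dynamic programming solves this problem at every order. We show that when the policy sees only a partial observation, $\alpha$ determines the computational complexity. Let $H$ be the effective horizon, $A$ the number of actions and $\beta$ the inverse temperature. For $\alpha H\le 1$, the objective is concave in the policy in every environment. For $\alpha H>1$, maximising it is NP-hard. For $1/H<\alpha<1$, the least additive error achievable in polynomial time is asymptotic to $(\alpha H-1)\log A/(\beta(1-\alpha))$ as $A\to\infty$, unless P = NP. A single expectation-maximisation algorithm reaches the global optimum when $\alpha H\le1$ and attains this error when $1/H<\alpha<1$. The analysis also gives global guarantees for the tabular Distral algorithm.

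## 1 Introduction

An agent often has to behave identically in states that call for different actions, because its sensors cannot tell them apart. Bellman's principle then fails: improving the policy in one state can damage it in another. Finding the best policy that acts on the current observation is NP-hard (Littman, 1994; Vlassis et al., 2012), and practical methods usually settle for local optima.

The paper *Rényi Regularised Reinforcement Learning* (Anonymous; henceforth RRRL) studies a family of objectives indexed by a Rényi order $\alpha$. Its algorithms are designed for deterministic environments. In such environments the unconstrained optimal policy does not depend on $\alpha$ (RRRL, Eq. (30); Ito & Kashima, 2024). The order can affect the optimum only when the policy class is restricted. This suggests a question: *how does the Rényi order affect the difficulty of finding the best policy under partial observation?*

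Table 1 gives the answer. For the discounted objective of RRRL, the boundary between easy and hard problems is the line $\alpha+\gamma=1$.

| Order | Concave in every environment? | Least additive error in polynomial time |
|---|---|---|
| $0<\alpha\le 1/H$ | Yes | Arbitrarily small |
| $1/H<\alpha<1$ | No | $(1+o(1))\dfrac{(\alpha H-1)\log A}{\beta(1-\alpha)}$ as $A\to\infty$ |
| $\alpha\ge1$ | No | Unbounded, even for $A=3$ |

Table 1: **The three regimes of Rényi regularised policy search.** The lower bounds assume P ≠ NP.

Sec. 2 defines the problem and reviews earlier work. Sec. 3 gives an inequality comparing any two policies, and deduces concavity. Sec. 4 turns this inequality into an algorithmic guarantee, and Sec. 5 gives matching hardness results.

### Contributions

This paper provides:

- The exact range of $\alpha$ in which the Rényi regularised objective is always concave.
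- A global guarantee for expectation-maximisation (EM) at every $\alpha\in(0,1)$, independent of the dynamics, the rewards and the number of states.
- A proof that no polynomial-time algorithm improves the leading constant of this guarantee, unless P = NP.
- The same three results for RL with a learned default policy.

## 2 Preliminaries and related work

### 2.1 The Rényi regularised setting

Consider a finite Markov decision process with initial distribution $p_0$, dynamics $p$ and rewards $r$. The base policy $\pi_b$ is positive and need not be normalised. Fix $\beta>0$, a discount $\gamma\in(0,1]$ and a horizon $2\le T\le\infty$, with $\gamma<1$ if $T=\infty$. Write

$$H_k:=\sum_{t<k}\gamma^t,\qquad H:=H_T,\qquad d:=\alpha H,\qquad \kappa:=\beta(1-\alpha).$$

Let $[pz](s,a):=\sum_{s'}p(s'|s,a)z(s')$ and $w(s,a):=\big(\pi_b(a|s)e^{\beta r(s,a)}\big)^{1-\alpha}$. For a policy $\pi$ and an order $\alpha>0$ with $\alpha\neq1$, define

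$$z_t(s)=\sum_a w(s,a)\,\pi(a|s)^\alpha\,[pz_{t+1}](s,a)^\gamma. \tag{1}$$

For finite $T$ we set $z_T=1$. For $T=\infty$, every $z_t$ is the unique positive fixed point of Eq. (1). This fixed point exists and is continuous in $\pi$, because the recursion is continuous in $\pi$ and is a $\gamma$-contraction on $\log z$ (RRRL, Theorem 1). The objective is

$$J(\pi):=\kappa^{-1}\log Z(\pi),\qquad Z(\pi):=\sum_s p_0(s)z_0(s). \tag{2}$$

This covers both objectives in RRRL. If $\gamma=1$, then $\beta J$ is their Eq. (15) and $H=T$. If $T=\infty$, then $\kappa^{-1}\log z_0$ is their $\alpha$-soft state-value function and $H=1/(1-\gamma)$. At $\alpha=1$ we use the KL-regularised objective $J=\mathbb E_\pi\sum_{t<T}\gamma^t\big(r-\beta^{-1}\log(\pi/\pi_b)\big)$.

### 2.2 Reactive policies

Each state $s$ has an observation $o(s)$, which determines a set of at most $A$ available actions. A *reactive policy* has the form $\pi(a|s)=\mu(a|o(s))$, and we identify it with $\mu$. Observation noise, a clock or a window of past observations can be included by enlarging the state.

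Let $J^*$ be the maximum of $J$ over reactive policies. The *error* of $\mu$ is $J^*-J(\mu)$. In complexity statements, $T$ and the rational numbers $\alpha,\beta,\gamma$ are fixed. The input is an environment with rational data, and its size is its description length plus $\max|r|$.

For expected return, the corresponding problem is NP-hard for deterministic policies (Littman, 1994) and for stochastic policies (Vlassis et al., 2012). Lusena et al. (2001) prove inapproximability results. Vlassis et al. also identify a tractable case by restricting the environment. Our positive results restrict the order and allow every environment.

### 2.3 Related objectives and algorithms

Ito & Kashima (2024) show that the undiscounted Rényi objective is a regularised risk-sensitive objective, which is risk-seeking for $\alpha<1$. Sinha et al. (2026) use risk seeking to reach better local optima in decentralised control. EM for policy search goes back to Dayan & Hinton (1997) and Toussaint & Storkey (2006). The closest algorithm to ours is the alternating scheme of Distral (Teh et al., 2017), which Sec. 4.2 treats directly.

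The closest known threshold comes from information theory. Lapidoth & Pfister (2016) show that $D_\lambda(P_{XY}\|Q_XQ_Y)$ is convex in $(Q_X,Q_Y)$ for $\lambda\ge1/2$, and can fail to be convex for $\lambda<1/2$. With $\lambda=1-\alpha$, this corresponds to our threshold at $T=2$ and $\gamma=1$. Burri (2025) analyses alternating minimisation for that problem and its quantum extension. A similar degree condition governs the Perron–Frobenius theory of non-negative multilinear forms (Friedland et al., 2013).

Concavity in the undiscounted case is elementary, since $Z$ is then a positive combination of monomials of degree $\alpha T$. To our knowledge, the discounted threshold, the guarantee beyond the threshold and the matching hardness are new.

## 3 The concavity threshold

Throughout Secs. 3 and 4 we take $0<\alpha<1$. To each policy $\pi$ we associate a *tilted chain*, with initial distribution, policy and dynamics

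$$\tilde p_0(s)=\frac{p_0(s)z_0(s)}{Z(\pi)},\qquad 
\tilde\pi_t(a|s)=\frac{w(s,a)\pi(a|s)^\alpha[pz_{t+1}](s,a)^\gamma}{z_t(s)},\qquad
\tilde p_t(s'|s,a)=\frac{p(s'|s,a)z_{t+1}(s')}{[pz_{t+1}](s,a)}. \tag{3}$$

The tilted policy is a geometric mixture of $\pi$ and its Boltzmann policy, with weights $\alpha$ and $1-\alpha$. It can depend on the full state even when $\pi$ is reactive. The *tilted occupancy* is the probability distribution

$$\rho_\pi(s,a):=\frac1H\sum_{t<T}\gamma^t\,\Pr(s_t=s,\ a_t=a), \tag{4}$$

where the probabilities refer to the tilted chain. All our positive results follow from one inequality.

**Lemma 1** (Policy comparison). *If $\pi$ has full support, then for every policy $\pi'$,*

$$\kappa\big(J(\pi')-J(\pi)\big)\le d\;\mathbb E_{\rho_{\pi'}}\!\left[\log\frac{\pi'(a|s)}{\pi(a|s)}\right]-D_{\mathrm{KL}}(\rho_{\pi'}\|\rho_\pi). \tag{5}$$

App. A.1 contains the proof. The first term in Eq. (5) has coefficient $d$, while the divergence that offsets it has coefficient one. The threshold is the point at which these agree.

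**Theorem 1** ($\alpha$-soft concavity). *If $\alpha H\le1$, then $e^{\kappa J/d}$, and hence $J$, is concave in $\pi$ in every environment. In particular, every local maximum of $J$ over a convex set of policies is global. If $\alpha H>1$, there is a deterministic two-action environment in which $J$ is not quasi-concave on the reactive policies.*

We prove the first statement in App. A.2 and the converse in App. A.4.

## 4 From the comparison inequality to algorithms

### 4.1 Expectation-maximisation

The algorithm *$\alpha$-EM* starts from the uniform policy $\mu_0$. It repeatedly fits a reactive policy to the current tilted occupancy by maximum likelihood:

$$\mu_{n+1}(a|o)\ \propto\sum_{s:\,o(s)=o}\rho_{\mu_n}(s,a). \tag{6}$$

Observations that cannot occur before time $T$ keep the uniform distribution. App. B gives pseudocode.

**Theorem 2** (Global guarantee for $\alpha$-EM). *For every $\alpha\in(0,1)$ and every environment, $J(\mu_n)$ is non-decreasing and*

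$$J^*-J(\mu_n)\ \le\ \frac{\log A}{\kappa}\Bigg(\sum_{j=1}^{n+1}d^{-j}\Bigg)^{-1}. \tag{7}$$

*For every $\varepsilon>0$, a finite-precision version finds a reactive policy of error at most*

$$\kappa^{-1}\max\{d-1,0\}\log A+\varepsilon$$

*in time polynomial in the input size and $1/\varepsilon$.*

The proof is in App. A.3. The last factor in Eq. (7) behaves as follows:

- For $d<1$, it is at most $d^{\,n+1}$.
- For $d=1$, it equals $1/(n+1)$.
- For $d>1$, it equals $(d-1)+(1+d+\dots+d^{\,n})^{-1}$.

Thus $\alpha$-EM converges to the optimal value throughout the concave regime. Beyond that regime, its error bound grows continuously from zero.

### 4.2 Learned default policies

The same analysis applies to an objective with no Rényi divergence in it. Define

$$\bar J(\pi):=\max_\nu\ \mathbb E_\nu\sum_{t<T}\gamma^t\Big[r(s_t,a_t)+\frac{\alpha}{\kappa}\log\pi(a_t|s_t)-\frac1\kappa\log\nu_t(a_t|s_t)\Big]. \tag{8}$$

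Here $\nu$ sees the state and acts in the true environment, while $\pi$ is a default policy. If the observation hides only a task index, this is the Distral objective averaged over tasks (Teh et al., 2017, Eq. (1), whose $\beta$ is our $\kappa$). Galashov et al. (2019) study default policies with other information hidden. The tabular Distral algorithm alternates between finding the maximiser $\nu$ and fitting the default policy to its discounted occupancy.

**Corollary 1** (Distillation). *Theorems 1 and 2 hold with $\bar J$ in place of $J$, and with this alternating algorithm, started from the uniform default policy, in place of $\alpha$-EM. For general observation maps, Theorem 3 below also holds for $\bar J$.*

See App. A.7 for the proof. In particular, exact tabular Distral converges to the globally optimal value whenever $\alpha+\gamma\le1$.

## 5 Hardness results

For $d>1$, Theorem 2 leaves an error of $(d-1)\log A/\kappa$. Our main hardness result shows that the coefficient of $\log A$ is optimal among all polynomial-time algorithms.

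**Theorem 3** (Optimality of $\alpha$-EM). *Let $1/H<\alpha<1$ and $\eta\in(0,1)$. For every sufficiently large constant $A$, it is NP-hard to find a reactive policy of error at most*

$$(1-\eta)\,\frac{(\alpha H-1)\log A}{\beta(1-\alpha)}.$$

*This holds with deterministic transitions, $\pi_b=1$, and rewards in $\{0,-R\}$ for a constant $R=O(\log A)$.*

The proof, in App. A.5, uses the constraint satisfaction hardness theorem of Minzer & Zheng (2025). The main step bounds the nested powers in Eq. (1), for every stochastic policy, without losing any part of the exponent.

Taking $n=0$ in Eq. (7) shows that the uniform policy has error at most $d\log A/\kappa$. Above the threshold, efficient computation therefore improves this worst-case guarantee by $\log A/\kappa$, and asymptotically by no more.

The threshold itself does not depend on having many actions.

**Theorem 4** (Hardness with few actions). *The following hold with deterministic transitions and $\pi_b=1$.*

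*(a) If $1/H<\alpha<1$, there is a constant $c>0$ such that achieving error at most $c$ is NP-hard, with two actions and bounded rewards.*

*(b) If $\alpha\ge1$, then for every constant $C$, achieving error at most $C$ is NP-hard with three actions. The objective also fails to be concave in general.*

We prove this in App. A.6.

## 6 Discussion

The Rényi order is usually understood as a control on regularisation or risk. Under partial observation it also controls computational difficulty. At the discount $\gamma=0.99$ used in RRRL, the concave regime is $\alpha\le0.01$. The two orders tested there, $0.95$ and $1.05$, lie in the second and third rows of Table 1 respectively.

Our guarantees concern planning in a known environment, and they measure the regularised objective. Lowering $\alpha$ changes that objective, so they do not give an efficient method for maximising expected return. Theorem 1 concerns action probabilities and does not imply concavity in the weights of a neural network.

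The hard instances use a random initial state and penalties that are large relative to the temperature. The constant in Theorem 3 is sharp as $A\to\infty$; we have not determined the best constant for a fixed $A$.

### Conclusion

Assuming P ≠ NP, optimal reactive policies for the Rényi regularised objective can be approximated to every fixed accuracy in polynomial time exactly when $\alpha H\le1$. Between this threshold and $\alpha=1$, EM started from the uniform policy has the asymptotically best possible worst-case error. From $\alpha=1$ onwards, no constant error bound is achievable.

## References

- Anonymous. Rényi regularised reinforcement learning. Manuscript. Cited as RRRL.
- S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Transactions on Information Theory*, 1972.
- L. Burri. Alternating minimization for computing doubly minimized Petz Rényi mutual information. arXiv:2507.05205, 2025.
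- I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, 1984.
- P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
- S. Friedland, S. Gaubert and L. Han. Perron–Frobenius theorem for nonnegative multilinear forms and extensions. *Linear Algebra and its Applications*, 2013.
- A. Galashov et al. Information asymmetry in KL-regularized RL. *ICLR*, 2019.
- J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.
- K. Ito and K. Kashima. Risk-sensitive control as inference with Rényi divergence. *NeurIPS*, 2024.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- A. Lapidoth and C. Pfister. Two measures of dependence. arXiv:1607.02330, 2016.
- M. Littman. Memoryless policies: theoretical limitations and practical results. *From Animals to Animats 3*, 1994.
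- C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.
- D. Minzer and K. Z. Zheng. Near optimal hardness of approximating $k$-CSP. arXiv:2510.23991, 2025.
- A. Sinha, M. Geist and A. Mahajan. Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence. arXiv:2604.09495, 2026.
- Y. W. Teh et al. Distral: robust multitask reinforcement learning. *NeurIPS*, 2017.
- M. Toussaint and A. Storkey. Probabilistic inference for solving discrete and continuous state Markov decision processes. *ICML*, 2006.
- N. Vlassis, M. Littman and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 2012.

## A Proofs

### A.1 The policy comparison lemma

The first step is a telescoping argument in the manner of Kakade & Langford (2002). Primes denote quantities belonging to $\pi'$, and $\mathbb E'$ denotes expectation under its tilted chain. Since $\pi$ has full support, every finite path of that chain also has positive probability under the tilted chain of $\pi$. Along such a path, put

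$$u_t=\log\frac{z'_t(s_t)}{z_t(s_t)},\qquad y_0=\log\frac{Z(\pi')}{Z(\pi)},\qquad y_{t+1}=\log\frac{[pz'_{t+1}](s_t,a_t)}{[pz_{t+1}](s_t,a_t)}.$$

By Eq. (3), the log-likelihood ratio of $s_t$ given the past is $u_t-y_t$. That of $a_t$ given $s_t$ is $\alpha\log(\pi'/\pi)+\gamma y_{t+1}-u_t$. Hence the conditional KL-divergence of $(s_t,a_t)$ given the past is

$$\ell_t=\mathbb E'\left[\alpha\log\frac{\pi'(a_t|s_t)}{\pi(a_t|s_t)}+\gamma y_{t+1}-y_t\right]\ge0.$$

Multiply by $\gamma^t$ and sum. For finite $T$ we have $y_T=0$. For infinite $T$, the $y_t$ are uniformly bounded and $\gamma^t\to0$. In both cases,

$$\sum_{t<T}\gamma^t\ell_t=d\;\mathbb E_{\rho_{\pi'}}\log\frac{\pi'}{\pi}-y_0. \tag{9}$$

Let $m_t$ and $m'_t$ be the laws of $(s_t,a_t)$ in the two tilted chains. The chain rule and data processing give $D_{\mathrm{KL}}(m'_t\|m_t)\le\sum_{j\le t}\ell_j$. By joint convexity of the KL-divergence,

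$$D_{\mathrm{KL}}(\rho_{\pi'}\|\rho_\pi)\le\frac1H\sum_{t<T}\gamma^t\sum_{j\le t}\ell_j=\sum_{j<T}\gamma^j\frac{H_{T-j}}{H}\,\ell_j\le\sum_{j<T}\gamma^j\ell_j. \tag{10}$$

Since $y_0=\kappa(J(\pi')-J(\pi))$, Eqs. (9) and (10) give Eq. (5). ∎

### A.2 Concavity below the threshold

Suppose $d\le1$ and $\pi$ has full support. The divergence in Eq. (5) is non-negative, so we may reduce its coefficient to $d$. Jensen's inequality then gives

$$\log\frac{Z(\pi')}{Z(\pi)}\le d\;\mathbb E_{\rho_{\pi'}}\log\frac{\rho_\pi\,\pi'}{\rho_{\pi'}\,\pi}\le d\log\mathbb E_{\rho_\pi}\frac{\pi'}{\pi}.$$

Writing $F=Z^{1/d}=e^{\kappa J/d}$, we obtain

$$F(\pi')\le F(\pi)\,\mathbb E_{\rho_\pi}[\pi'/\pi].$$

The right-hand side is linear in $\pi'$ and equals $F(\pi)$ at $\pi'=\pi$. Therefore, whenever $\pi=c\pi_1+(1-c)\pi_2$ has full support and $c\in[0,1]$,

$$cF(\pi_1)+(1-c)F(\pi_2)\le F(\pi).$$

Continuity removes the support condition. Thus $F$ is concave, and so is $J=(d/\kappa)\log F$. ∎

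### A.3 The guarantee for $\alpha$-EM

Write $\rho_n=\rho_{\mu_n}$, and let $\rho_n(a|o)$ be its conditional law of the action given the observation. The update is $\mu_{n+1}(a|o)=\rho_n(a|o)$. By induction, every $\mu_n$ has full support.

**Monotonicity.** Lemma 1 with $\pi=\mu_{n+1}$ and $\pi'=\mu_n$ gives

$$\kappa\big(J(\mu_n)-J(\mu_{n+1})\big)\le d\;\mathbb E_{\rho_n}\log\frac{\mu_n(a|o)}{\rho_n(a|o)}\le0.$$

**Error bound.** We use a KL potential, following Arimoto (1972) and Csiszár & Tusnády (1984). Let $\mu^*$ be an optimal reactive policy, which exists by compactness, and let $\rho^*$ be its tilted occupancy. Put

$$\Delta_n=\kappa\big(J^*-J(\mu_n)\big),\qquad C_n=\mathbb E_{\rho^*}\log\frac{\rho^*(a|o)}{\mu_n(a|o)}.$$

Each $C_n$ is an average of KL-divergences, so $C_n\ge0$. Since $\mu_0$ is uniform, $C_0\le\log A$.

Gibbs' inequality gives $\mathbb E_{\rho^*}\log(\mu^*/\mu_n)\le C_n$. Data processing under $(s,a)\mapsto(o(s),a)$, followed by the chain rule, gives

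$$D_{\mathrm{KL}}(\rho^*\|\rho_n)\ge\mathbb E_{\rho^*}\log\frac{\rho^*(a|o)}{\rho_n(a|o)}=C_{n+1}. \tag{11}$$

Lemma 1 with $\pi=\mu_n$ and $\pi'=\mu^*$ now yields

$$\Delta_n\le d\,C_n-C_{n+1}. \tag{12}$$

Multiplying the $j$-th inequality by $d^{-(j+1)}$ and summing,

$$\sum_{j=0}^n d^{-(j+1)}\Delta_j\le C_0-d^{-(n+1)}C_{n+1}\le\log A.$$

Since $\Delta_j\ge\Delta_n$ for $j\le n$, Eq. (7) follows.

**Finite precision.** Fix a rational $\delta\in(0,1)$. For each $(o,a)$, compute a multiple of $\delta/(4A)$ lying in $[\rho_n(a|o),\,\rho_n(a|o)+\delta/A]$. Normalise these numbers to obtain $\mu_{n+1}$. Its entries are ratios of positive integers of size $O(A/\delta)$, and

$$\mu_{n+1}(a|o)\ge e^{-\delta}\rho_n(a|o).$$

The middle expression in Eq. (11) is now at least $C_{n+1}-\delta$. So Eq. (12) holds with an additional $\delta$, and the same summation gives

$$\min_{j\le n}\Delta_j\le\Big(\max\{d-1,0\}+\frac1{n+1}\Big)\log A+\delta.$$

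Take $n=\lceil\log A/\delta\rceil$, evaluate each $\log Z(\mu_j)$ to within $\delta$, and return the best iterate. Its error is at most $\kappa^{-1}(\max\{d-1,0\}\log A+4\delta)$. It suffices to choose $\delta\le\kappa\varepsilon/4$.

It remains to bound the cost of an iteration. Since $1\le\sum_a\pi(a|s)^\alpha\le A$, Eq. (1) gives

$$|\log z_t|\le H\big(\max|\log w|+\log A\big).$$

Every non-zero probability in Eq. (3) is therefore at least $2^{-\mathrm{poly}}$, where poly is polynomial in the input size and $1/\delta$. Every reachable state is reached by a path shorter than the number of states, so every non-zero $\rho_n(s,a)$ is also at least $2^{-\mathrm{poly}}$. Polynomially many bits of precision therefore suffice. When $T=\infty$, both the iteration of Eq. (1) and the series in Eq. (4) converge geometrically at rate $\gamma$, so this precision is reached in polynomial time. ∎

### A.4 Constraint environments

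We encode variables as observations and their values as actions, as is standard in hardness proofs for reactive policies (Littman, 1994; Lusena et al., 2001).

Fix a finite $k\le T$ and an alphabet of size $A$. A *constraint* $e$ consists of variables $v_0,\dots,v_{k-1}$ and a predicate $\Phi_e(a_0,\dots,a_{k-1})\in\{0,1\}$. A distribution over constraints defines the following environment, with $\pi_b=1$.

- The initial state is a random constraint $e$.
- At time $t<k$, the state is $(e,a_0,\dots,a_{t-1})$ and the observation is $v_t$. The actions are the letters of the alphabet.
- The action $a_{k-1}$ earns reward $-R$ if the completed tuple violates $\Phi_e$. All other rewards are zero.
- The process then enters an absorbing state with its own observation and a single action. At this state $z_t=1$.

All transitions are deterministic. For fixed $k$ and $A$, the construction takes polynomial time.

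Let $0<\alpha<1$, and put

$$d_k=\alpha H_k,\qquad \zeta=e^{-\kappa\gamma^{k-1}R}.$$

A deterministic reactive policy is an assignment to the variables. It has $z_0(e)=1$ if it satisfies $e$, and $z_0(e)=\zeta$ otherwise.

For a general reactive policy $\mu$, define the infinite-penalty version of Eq. (1) by

$$Y(e,a_{<k})=\Phi_e(a_{<k}),\qquad Y(e,a_{<t})=\sum_a\mu(a|v_t)^\alpha\,Y(e,a_{<t},a)^\gamma. \tag{13}$$

At depth $k-1$ we have $0\le z-Y\le Ae^{-\kappa R}$. Since $(x+y)^\gamma\le x^\gamma+y^\gamma$, an error bound $b$ at depth $t+1$ gives an error bound $Ab^\gamma$ at depth $t$. Hence

$$Y(e)\le z_0(e)\le Y(e)+A^k\zeta. \tag{14}$$

**The converse in Theorem 1.** The example extends the equality construction of Lapidoth & Pfister (2016). If $d>1$, choose a finite $k\le T$ with $d_k>1$. Take $A=2$ and a single constraint, which shows the same variable $k$ times and requires all $k$ actions to agree. If the policy chooses action $1$ with probability $x$, then

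$$Y(e)=h(x):=x^{d_k}+(1-x)^{d_k}. \tag{15}$$

We have $Z=1$ at $x=0$ and at $x=1$. At $x=1/2$, Eq. (14) gives $Z\le2^{1-d_k}+2^k\zeta$, which is less than one for large $R$. So $J$ is not quasi-concave. ∎

### A.5 The optimality theorem

A $k$-CSP instance is a collection of constraints, each on $k$ distinct variables. Its *value* is the largest fraction of constraints satisfied by one assignment. We use the following result.

> **Minzer & Zheng (2025, Theorem 1.4).** For all $k\ge2$, all $\epsilon,\delta\in(0,1)$ and every sufficiently large alphabet size $A$, it is NP-hard to distinguish $k$-CSP instances of value at least $1-\delta$ from those of value at most $A^{-(1-\epsilon)(k-1)}$.

Let $g=\min\{1/2,\ \eta(d-1)/4\}$. Choose a finite $k$ with $2\le k\le T$ and $d_k\ge d-g$. Apply the quoted theorem with $\epsilon=g/k$ and $\delta=g/(2k)$.

Build the constraint environment, taking $R$ to be the least positive integer for which $\zeta\le A^{-2k}$. Then $R=O(\log A)$ and $\log\zeta\ge-2k\log A-\kappa$.

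**Instances of high value.** Consider an assignment that satisfies a fraction at least $1-\delta$ of the constraints. For the corresponding policy, Jensen's inequality gives

$$\log Z\ge\mathbb E_e\log z_0(e)\ge\delta\log\zeta\ge-g\log A-\kappa. \tag{16}$$

**Instances of low value.** Here the value is at most $A^{g-k+1}$. Fix any reactive policy $\mu$ and define

$$\lambda(a|v)=\alpha\mu(a|v)+\frac{1-\alpha}{A}.$$

By the weighted AM–GM inequality,

$$\mu(a|v)^\alpha\le A^{1-\alpha}\lambda(a|v). \tag{17}$$

Assign each variable $v$ an independent value drawn from $\lambda(\cdot|v)$, and draw a constraint $e$ independently. Let $a_t$ be the value of its variable $v_t$. These variables are distinct, so the $a_t$ are independent given $e$. Set

$$Y_t=Y(e,a_{<t}),\qquad B=(1-\alpha)^{-k}A^{g}.$$

A random assignment cannot do better than the best one, so $\Pr[Y_k=1]\le A^{g-k+1}$.

We first bound the probability that a prefix can still be completed. If $Y_{t+1}>0$, then $(a_0,\dots,a_t)$ has a satisfying completion. That completion is drawn with conditional probability at least $((1-\alpha)/A)^{k-t-1}$. It follows that

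$$\Pr[Y_{t+1}>0]\le BA^{-t}\qquad(0\le t<k). \tag{18}$$

Next, Eqs. (13) and (17), followed by Hölder's inequality, give

$$\mathbb E Y_t\le A^{1-\alpha}\,\mathbb E\big[Y_{t+1}^\gamma\big]\le A^{1-\alpha}\Pr[Y_{t+1}>0]^{1-\gamma}\,(\mathbb EY_{t+1})^\gamma. \tag{19}$$

We claim that

$$\mathbb EY_t\le BA^{1-t-\alpha H_{k-t}}\qquad(0\le t\le k).$$

For $t=k$, this follows from the bound on $\Pr[Y_k=1]$. If it holds at $t+1$, then Eqs. (18) and (19) give

$$\mathbb EY_t\le A^{1-\alpha}\big(BA^{-t}\big)^{1-\gamma}\big(BA^{-t-\alpha H_{k-t-1}}\big)^\gamma=BA^{1-t-\alpha(1+\gamma H_{k-t-1})}.$$

Since $1+\gamma H_{k-t-1}=H_{k-t}$, the claim follows by backward induction.

At $t=0$ the claim reads $\mathbb E_eY(e)\le BA^{1-d_k}$. By Eq. (14), and because $B\ge1$ and $d_k\le k$,

$$Z(\mu)\le BA^{1-d_k}+A^{-k}\le2BA^{1-d_k}.$$

Thus every reactive policy satisfies

$$\mathbb E_e\log z_0(e)\le\log Z(\mu)\le-(d-1-2g)\log A+\log2-k\log(1-\alpha). \tag{20}$$

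**The gap.** The bounds in Eqs. (16) and (20) differ by $(d-1-3g)\log A-O(1)$, where the last term does not depend on $A$. Since $(1-\eta)(d-1)\le d-1-4g$, this difference exceeds $(1-\eta)(d-1)\log A+1$ for large $A$.

Given a policy with the error stated in Theorem 3, we can evaluate its $\log Z$ to within $1/3$ in polynomial time. The result distinguishes the two kinds of instance. ∎

### A.6 Hardness with few actions

**Part (a).** We reduce from Max-Cut, for which achieving any fixed approximation ratio above $16/17$ is NP-hard (Håstad, 2001). Choose a finite $k\le T$ with $d_k>1$. Since $\alpha<1$, we have $k\ge2$. Let $\xi=1/120$, and let $\omega\in(0,1)$ be a constant chosen below.

Draw a random edge $(u,v)$ of the graph, and then one of three constraints over $\{0,1\}$:

- With probability $(1-\omega)/2$, use $(u,\dots,u)$ and require all actions to agree.
- With probability $(1-\omega)/2$, do the same for $v$.
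- With probability $\omega$, use $(u,v,\dots,v)$ and require $a_0\ne a_1=\dots=a_{k-1}$.

Write $x=\mu(1|u)$ and $y=\mu(1|v)$. With $h$ as in Eq. (15), the expectation of $Y(e)$ given the edge is

$$\phi(x,y)=(1-\omega)\frac{h(x)+h(y)}2+\omega\,\psi(x,y),$$

where

$$\psi(x,y)=x^\alpha(1-y)^{d_k-\alpha}+(1-x)^\alpha y^{d_k-\alpha}.$$

Let $\hat x$ denote $x$ rounded to $\{0,1\}$, with ties rounded up. We claim that $\omega$ can be chosen so that

$$\phi(x,y)\le1-\omega+\omega\big(\mathbf 1[\hat x\ne\hat y]+\xi\big)\quad\text{on }[0,1]^2. \tag{21}$$

The function $\psi$ is continuous and equals $\mathbf 1[x\neq y]$ at the four corners. Hence there is $\delta\in(0,1/2)$ such that $\psi\le\mathbf 1[\hat x\ne\hat y]+\xi$ whenever both coordinates lie within $\delta$ of $\{0,1\}$. Since $h\le1$, Eq. (21) holds at these points.

At every other point, $(h(x)+h(y))/2\le1-b$, where $b=(1-h(\delta))/2>0$. Since $\psi\le2$, any rational $\omega>0$ with $2\omega\le(1-\omega)b$ gives $\phi\le1-\omega$ there. This proves the claim.

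Choose a constant $R$ with $2^k\zeta\le\omega\xi$. Let $q^*$ be the largest fraction of edges in a cut, and let $q(\mu)$ be the fraction cut by rounding $\mu$. Eqs. (14) and (21) give

$$Z(\mu)\le1-\omega+\omega\big(q(\mu)+2\xi\big).$$

The policy given by a maximum cut has $Z\ge L:=1-\omega+\omega q^*$, and $L\le1$. If $\mu$ has error at most $c:=\omega\xi/\kappa$, then

$$Z(\mu)\ge Le^{-\omega\xi}\ge L-\omega\xi.$$

Therefore $q(\mu)\ge q^*-3\xi=q^*-1/40$. Since $q^*\ge1/2$, this is an approximation ratio of at least $19/20>16/17$.

**Part (b).** We reduce from the NP-complete problem of 3-colouring a graph with $m$ edges. Use $k=2$ and $A=3$, with the constraint $a_0\ne a_1$ on a uniformly random edge. A proper colouring gives a policy with $J=0$.

Given any $\mu$, colour each vertex with its most likely action, which has probability at least $1/3$. Suppose some edge is monochromatic. For $\alpha=1$,

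$$J(\mu)\le2\beta^{-1}\log3-\frac{\gamma R}{9m}.$$

For $\alpha>1$ we have $\kappa<0$. The monochromatic path alone gives $Z(\mu)\ge m^{-1}9^{-\alpha}e^{\gamma|\kappa|R}$, so

$$J(\mu)\le-\gamma R+|\kappa|^{-1}\log(9^\alpha m).$$

In either case, some $R=O(m)$ makes $J(\mu)<-C$. On a 3-colourable graph, a policy of error at most $C$ has $J(\mu)\ge-C$, so it rounds to a proper colouring. This proves hardness.

Finally, take a graph with one edge. The uniform policy is the average of its six proper colourings, each of which has $J=0$. The two displayed bounds apply to the uniform policy and are negative for large $R$. Hence $J$ is not concave. ∎

### A.7 The distillation corollary

The soft Bellman equations (Teh et al., 2017, Sec. 2.2) give $\kappa\bar J(\pi)=\mathbb E_{p_0}v_0(s)$, where

$$v_t(s)=\log\sum_a\pi(a|s)^\alpha\exp\big(\kappa r(s,a)+\gamma[pv_{t+1}](s,a)\big).$$

Here $v_T=0$ for finite $T$, and $v_t$ is the unique fixed point otherwise. The maximiser in Eq. (8) is

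$$\nu_t(a|s)=\pi(a|s)^\alpha\exp\big(\kappa r(s,a)+\gamma[pv_{t+1}](s,a)-v_t(s)\big).$$

Replace the tilted chain by $(p_0,\nu,p)$, and define $\rho_\pi$ by Eq. (4). Then Eq. (6) is the alternating algorithm of Sec. 4.2.

For two policies as in Lemma 1, put $u_t=v'_t(s_t)-v_t(s_t)$. The two chains now share their initial distribution and dynamics, so the conditional KL-divergences are

$$\ell_t=\mathbb E'\left[\alpha\log\frac{\pi'(a_t|s_t)}{\pi(a_t|s_t)}+\gamma u_{t+1}-u_t\right].$$

These telescope to Eq. (9), with $y_0$ replaced by $\mathbb E'u_0=\kappa(\bar J(\pi')-\bar J(\pi))$. Eq. (10) is unchanged. Hence Lemma 1 holds for $\bar J$.

Apps. A.2 and A.3 use only this lemma, continuity, preservation of full support, and the bound on $|\log z_t|$. All of these hold with $v_t$ in place of $\log z_t$ and $e^{\kappa\bar J}$ in place of $Z$. This proves the positive statements.

In a constraint environment the transitions are deterministic, so $v_t=\log z_t$ and $\kappa\bar J=\mathbb E_e\log z_0(e)$. The example in App. A.4 has a single initial state, so there $\bar J=J$. Eqs. (16) and (20) both bound $\mathbb E_e\log z_0(e)$, so the proof of Theorem 3 applies to $\bar J$ as well. ∎

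## B Pseudocode for $\alpha$-EM

**Algorithm 1** $\alpha$-EM with $N$ iterations

1. Set $\mu_0(\cdot|o)$ to the uniform distribution for every observation $o$.
2. For $n=0,\dots,N-1$:
   - ***Evaluate.*** Solve Eq. (1) for the policy $\mu_n$.
   - ***Tilt.*** Form the chain in Eq. (3) and compute its occupancy by Eq. (4).
   - ***Fit.*** Compute $\mu_{n+1}$ by Eq. (6).
3. Return $\mu_N$.
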